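\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\begin{center}
{\Large A Sharp Smoothness Condition and a Critical Horizon\\ for the Maximum Principle for Coercive Semilinear SPDE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find two sharp thresholds for the maximum principle for coercive stochastic partial differential equations (SPDEs) in a Gelfand triple $V\subset H\subset V'$. The nonlinearity maps $H$ into $V'$, the noise is Lipschitz, and the control takes values in a convex set and enters the drift additively. If the second derivative of the nonlinearity grows at most like $\|u\|^\kappa$ and the noise at most like $\|u\|^\beta$, with $\kappa+2\beta<1$, the principle holds with no monotonicity or smallness assumption. If instead the noise is bounded and the first derivative has a quadratic one-sided bound, it holds for horizons below an explicit time $T_*$. Locally monotone examples show that it can fail whenever $\kappa+2\beta\geq1$, and for every $T>T_*$ with additive scalar noise.
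\end{abstract}

\section{Introduction}
Fix a horizon $T>0$, a Gelfand triple $V\subset H\subset V'$ and a separable Hilbert space $\mathcal{O}$. We study the controlled SPDE
\begin{equation}\label{state}
du=\bigl(A(t)u+B(u)+\Gamma(\Phi(t))\bigr)dt+\Xi(u)\,dW(t),\qquad u(0)=u_0.
\end{equation}
Here $A(t)$ is linear, $B:H\to V'$ is continuously differentiable, $\Xi$ is Lipschitz, the equation is coercive, and the control $\Phi$ takes values in a convex subset of $\mathcal{O}$. The cost (\ref{cost}) is differentiable and has quadratic growth. These standing assumptions are {\bf C1}--{\bf C4} below. The maximum principle asserts that an optimal control satisfies the variational inequality (\ref{MP}) together with a solution of the adjoint backward equation (\ref{adj}).

For coefficients with bounded derivatives the principle is classical \cite{Be,AH}. Dissipative and monotone drifts are treated in \cite{FO,CFVZ}. Coayla-Teran \cite{CT} considered (\ref{state}) with coefficients that are only locally monotone in the sense of \cite{LR}. There the boundedness of $B'$ is replaced by two hypotheses: $B'$ is Lipschitz from $H$ to $L(H,V')$ (condition A8), and $B'(u)$ has a one-sided bound of order $\|u\|^2$ (condition A9). The proof also needs an exponential moment of the time integral of this bound. For that purpose \cite[Lemma 5.2]{CT} assumes that the noise is bounded and restricts its size, following Lisei's work on the Navier--Stokes equation \cite{Li}. Recent results on fluid control \cite{CC,PNU} also rest on exponential integrability of the state.

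We ask how far these hypotheses can be weakened. Under {\bf C1}--{\bf C4} the answer has three parts.
\begin{enumerate}
\item Suppose that the Lipschitz constant of $B'$ on the ball of radius $R$ is $O(R^\kappa)$ and that $\|\Xi\|_2=O(R^\beta)$ on this ball. If $\kappa+2\beta<1$, the principle holds for every $T$ (Theorem \ref{main}). The case $\kappa=\beta=0$ shows that, given A8, both A9 and the restriction on the size of the bounded noise can be deleted.
\item Without A8, but with A9 and bounded noise, the principle holds for $T<T_*$ (Theorem \ref{main}). The time $T_*$ is given explicitly in (\ref{Tstar}) in terms of the constants in the hypotheses.
\item The principle can fail at every point of the segment $\kappa+2\beta=1$, $\kappa,\beta\ge0$. At the endpoint $\kappa=1$ it can fail with additive scalar noise for every $T>T_*$ (Theorem \ref{example}). The examples are smooth and locally monotone, with convex quadratic costs. They have a unique optimal control and a unique adjoint process, and these violate the variational inequality.
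\end{enumerate}

The first part comes from Lemma \ref{key}: coercivity and a Lipschitz derivative already imply a one-sided bound on $B'$ by the \emph{square root} of the energy dissipation. The argument is in the spirit of Glaeser's inequality for nonnegative functions \cite{G}. Subquadratic bounds of this type are known for particular conservative nonlinearities, for instance in \cite{HM}, but we use no cancellation and no algebraic structure. Exponential Lyapunov functions are used for stability estimates in \cite{CHJ}, and the link between quadratic Wiener functionals and Sturm--Liouville equations goes back to \cite{CM}. Our examples borrow from \cite{HHJ} the idea that rare excursions of one coordinate can amplify the others. We spread the amplification over infinitely many modes, each with a bounded rate. This keeps the adjoint equation uniquely solvable and attains the exact thresholds.

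We do not decide the case $T=T_*$. The examples are systems in a sequence space, and we make no claim about a particular fluid model.

Section 2 contains the notation and the assumptions on the equation. Section 3 introduces the control problem and proves the main estimates. Section 4 solves the adjoint equation. The maximum principle is proved in Section 5, and the examples are constructed in Section 6.

\section{Notation and Assumptions}
The space $H$ is a separable Hilbert space, and $V$ is a separable reflexive Banach space, densely embedded in $H$, with $\|v\|^2\le c_{HV}\|v\|_V^2$. We write $(\cdot,\cdot)$ for the inner product of $H$ and $\langle\cdot,\cdot\rangle$ for the duality between $V'$ and $V$. The Hilbert--Schmidt norm and product on $L_2(U;H)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. The process $W$ is a cylindrical Wiener process on a separable Hilbert space $U$, and $(\mathcal{F}_t)$ is its completed filtration. All processes are progressively measurable. We put $\T=[0,T]$, and $c$ denotes a constant that may change from line to line.

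Fix $u_0\in H$ and a nonempty convex set $\mathcal{O}_1\subset\mathcal{O}$. The set $\mathcal{U}$ of admissible controls consists of the $\mathcal{O}_1$-valued processes in $L^2(\Omega\times\T;\mathcal{O})$. We assume the following, with positive constants $\theta,K,f$.
\begin{enumerate}
\item[{\bf C1})] $A$ is a bounded $L(V,V')$-valued process, and $2\langle A(t)v,v\rangle\le-\theta\|v\|_V^2$.
\item[{\bf C2})] $B:H\to V'$ is of class $C^1$, and $B'$ is bounded on bounded sets. The maps $\Gamma:\mathcal{O}\to V'$ and $\Xi:H\to L_2(U;H)$ are Fr\'echet differentiable with bounded derivatives. We denote the bound for $\Xi'$ by $K_\Xi$.
\item[{\bf C3})] (Coercivity) For $v\in V$ and $\Phi\in\mathcal{O}_1$,
\[
2\langle B(v)+\Gamma(\Phi),v\rangle+\|\Xi(v)\|_2^2\le K\|v\|^2+f.
\]
\end{enumerate}
By {\bf C1}, $V$ has an equivalent Hilbert norm. The next conditions, in which $\kappa,\beta\ge0$ and $\gamma,\theta_1>0$, are assumed only when stated.
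\begin{enumerate}
\item[{\bf S}($\kappa$)] $\|B'(u)-B'(v)\|_{L(H,V')}\le c(1+\|u\|+\|v\|)^\kappa\|u-v\|$ for $u,v\in H$.
\item[{\bf N}($\beta$)] $\|\Xi(u)\|_2^2\le\gamma(1+\|u\|^2)^\beta$ for $u\in H$.
\item[{\bf M}($\theta_1$)] $2\langle B'(u)w,w\rangle\le\theta_1\|u\|^2\|w\|^2$ for $u,w\in V$.
\end{enumerate}

For deterministic $B$, $\Xi$ and $u_0$, this setting contains that of \cite{CT}, where the function $\rho_1$ in the hypotheses satisfies $\rho_1(u)\le\|u\|$. Indeed, A11 there makes the derivative of the drift in $\Phi$ independent of $u$, so the drift splits as in (\ref{state}). Conditions A7 and A8 extend $B$ to $H$ and give {\bf S}(0), and A9 gives {\bf M}($\theta_1$).

For $m\in\R$ and $\vartheta>0$, let $\mathcal{T}(m,\vartheta)$ be the blow-up time of the nonnegative solution of
\begin{equation}\label{ric}
\dot h=h^2-2mh+\gamma\vartheta,\qquad h(0)=0.
\end{equation}
It is infinite if $m\ge\sqrt{\gamma\vartheta}$, and otherwise
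\[
\mathcal{T}(m,\vartheta)=\int_0^\infty\frac{dh}{h^2-2mh+\gamma\vartheta}.
\]
The function $\mathcal{T}$ is continuous with values in $(0,\infty]$, and it tends to $0$ as $\vartheta\to\infty$. The \emph{critical horizon} is
\begin{equation}\label{Tstar}
T_*=\mathcal{T}(\mu,\theta_1),\qquad \mu=\frac12\Bigl(\frac{\theta}{c_{HV}}-K\Bigr).
\end{equation}
For example, $T_*=\pi/(2\sqrt{\gamma\theta_1})$ when $\mu=0$. The positive results concern two cases:
\begin{enumerate}
\item[(a)] {\bf S}($\kappa$) and {\bf N}($\beta$) hold, and $\kappa+2\beta<1$;
\item[(b)] {\bf M}($\theta_1$) and {\bf N}(0) hold, and $T<T_*$.
\end{enumerate}

\begin{definition}
A solution of (\ref{state}) is a process with paths in $C(\T;H)\cap L^2(\T;V)$ that satisfies the integrated equation in $V'$.
\end{definition}

\begin{theorem}
Under {\bf C1}--{\bf C3}, equation (\ref{state}) has a unique solution $u_\Phi$ for each $\Phi\in\mathcal{U}$.
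\end{theorem}
\begin{proof}
Compose $B$ with the radial retraction of $H$ onto the ball of radius $n$. The resulting map $B^n$ is Lipschitz from $H$ to $V'$, so
\[
2\langle B^n(u)-B^n(v),u-v\rangle\le\tfrac\theta2\|u-v\|_V^2+c_n\|u-v\|^2.
\]
The truncated equation is therefore monotone and coercive with linear growth, and it has a unique solution by \cite{KR}. The solutions for different $n$ agree until they leave the smaller ball. By It\^o's formula and {\bf C3}, the probability of leaving the ball of radius $n$ before time $T$ is at most $c/n^2$.
\end{proof}

\section{The Control Problem and the Main Estimates}
A control is \emph{optimal} if it minimizes over $\mathcal{U}$ the functional
\begin{equation}\label{cost}
\mathcal{J}(\Phi)=\E\Bigl[\int_0^T\mathcal{L}(u_\Phi(t),\Phi(t))\,dt+\mathcal{K}(u_\Phi(T))\Bigr].
\end{equation}
\begin{enumerate}
\item[{\bf C4})] $\mathcal{L}:H\times\mathcal{O}\to\R$ and $\mathcal{K}:H\to\R$ are Fr\'echet differentiable, with
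\[
\|\mathcal{L}_u\|+\|\mathcal{K}'\|\le c(1+\|u\|),\qquad\|\mathcal{L}_\Phi\|_{\mathcal{O}}\le c(1+\|u\|+\|\Phi\|_{\mathcal{O}}).
\]
\end{enumerate}
This is implied by H2 of \cite{CT}. We do not impose H1 of that paper. As printed, it is a H\"older condition of exponent two, which only constant functions satisfy. From now on {\bf C1}--{\bf C4} are in force.

For $u\in V$ and $\Phi\in\mathcal{O}_1$ define the \emph{dissipation}
\[
D(u,\Phi)=1+\theta\|u\|_V^2+K\|u\|^2+f-2\langle B(u)+\Gamma(\Phi),u\rangle.
\]
By {\bf C3}, $D(u,\Phi)\ge1+\theta\|u\|_V^2$.

\begin{lemma}\label{key}
Assume {\bf S}($\kappa$). Let $u,w\in V$ and $\Phi,\bar\Phi\in\mathcal{O}_1$, and put $D=D(u,\Phi)$ and $\bar D=D(u+w,\bar\Phi)$. Then
\begin{align}
2\langle B'(u)w,w\rangle&\le\tfrac\theta2\|w\|_V^2+cD^{\frac{1+\kappa}2}\|w\|^2,\label{key1}\\
2\langle B(u+w)-B(u),w\rangle&\le\tfrac\theta2\|w\|_V^2+c\bigl(D^{\frac{1+\kappa}2}+\bar D^{\frac{1+\kappa}2}\bigr)\|w\|^2.\label{key2}
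\end{align}
\end{lemma}
\begin{proof}
Let $R_\pm=B(u\pm w)-B(u)\mp B'(u)w$. By {\bf S}($\kappa$),
\begin{equation}\label{rem}
\|R_\pm\|_{V'}\le c(1+\|u\|_V+\|w\|_V)^\kappa\|w\|^2.
\end{equation}
Inequality (\ref{key1}) is homogeneous in $w$, so we may assume $\frac\theta2\|w\|_V^2=D$. Then $1+\|u\|_V+\|w\|_V\le cD^{1/2}$. Apply {\bf C3} at $u+w$ and at $u-w$, drop the noise terms, and take the average:
\begin{multline*}
2\langle B(u)+\Gamma(\Phi),u\rangle+2\langle B'(u)w,w\rangle+\langle R_+,u+w\rangle+\langle R_-,u-w\rangle\\
\le K\|u\|^2+K\|w\|^2+f.
\end{multline*}
With (\ref{rem}) this gives
\[
2\langle B'(u)w,w\rangle\le D+K\|w\|^2+cD^{\frac{1+\kappa}2}\|w\|^2,
\]
and (\ref{key1}) follows because $D=\frac\theta2\|w\|_V^2\ge1$.

For arbitrary $w$ we have $1+\|u\|_V+\|w\|_V\le c(D+\bar D)^{1/2}$. Hence $|\langle R_+,w\rangle|\le c(D+\bar D)^{(1+\kappa)/2}\|w\|^2$, and (\ref{key2}) follows from (\ref{key1}).
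\end{proof}

For $\Phi\in\mathcal{U}$ put
\[
\varrho_\Phi=c_0D(u_\Phi,\Phi)^{\frac{1+\kappa}2}\ \text{ in case (a)},\qquad\varrho_\Phi=\tfrac{\theta_1}2\|u_\Phi\|^2\ \text{ in case (b)},
\]
where $c_0$ is a large constant. In both cases, for $w\in V$ and $X=u_{\bar\Phi}-u_\Phi$,
\begin{equation}\label{oneside}
\begin{aligned}
\langle B'(u_\Phi)w,w\rangle&\le\tfrac\theta4\|w\|_V^2+\varrho_\Phi\|w\|^2,\\
\langle B(u_{\bar\Phi})-B(u_\Phi),X\rangle&\le\tfrac\theta4\|X\|_V^2+\tfrac12(\varrho_\Phi+\varrho_{\bar\Phi})\|X\|^2.
\end{aligned}
\end{equation}
In case (a) this is Lemma \ref{key}. In case (b) the second line follows by integrating {\bf M}($\theta_1$) along a segment and using the convexity of $\|\cdot\|^2$.

\begin{lemma}\label{expo}
In both cases $\sup_{\Phi\in\mathcal{U}}\E\sup_t\|u_\Phi(t)\|^r<\infty$ for all $r\ge1$. Moreover,
\[
\sup_{\Phi\in\mathcal{U}}\E\exp\Bigl(q\int_0^T\varrho_\Phi\,dt\Bigr)<\infty
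\]
for every $q$ in case (a), and for some $q>1$ in case (b).
\end{lemma}
\begin{proof}
Write $u=u_\Phi$, and take $\beta=0$ in case (b). Let $dM=2(u,\Xi(u)dW)$ and $Y(t)=1+\|u(t)\|^2+\int_0^tD(u,\Phi)\,ds$. It\^o's formula and {\bf C1} give
\[
dY\le(1+K\|u\|^2+f+\|\Xi(u)\|_2^2)\,dt+dM\le c_1Y\,dt+dM,
\]
and $d\langle M\rangle\le4\gamma Y^{1+\beta}dt$. By concavity, $X=Y^{1-\beta}$ satisfies $dX\le c_1X\,dt+dN$, where $N$ is a local martingale with $d\langle N\rangle\le4\gamma X\,dt$. Thus, for $L=c_1+2\gamma$, the process $\exp(e^{-Lt}X(t))$ is a positive local supermartingale, and
\begin{equation}\label{tail}
\PP\bigl(\sup_tX(t)>x\bigr)\le\exp\bigl(X(0)-e^{-LT}x\bigr).
\end{equation}
This proves the first assertion.

In case (a), H\"older's inequality gives $\int_0^T\varrho_\Phi\,dt\le cX(T)^{(1+\kappa)/(2-2\beta)}$. The exponent is less than one, so (\ref{tail}) gives all exponential moments.

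In case (b), choose $q>1$ with $\mathcal{T}(\mu,q\theta_1)>T$. Let $h$ solve (\ref{ric}) for these parameters, and put $k(t)=h(T-t)/(2\gamma)\ge0$. Then
\[
\dot k-2\mu k+2\gamma k^2+\tfrac12q\theta_1=0.
\]
We also have $d\|u\|^2\le(f-2\mu\|u\|^2)dt+dM$ and $d\langle M\rangle\le4\gamma\|u\|^2dt$. Therefore
\[
\exp\Bigl(k(t)\|u(t)\|^2+\int_0^t(q\varrho_\Phi-fk)\,ds\Bigr)
\]
is a positive local supermartingale. Taking its expectation at time $T$ finishes the proof.
\end{proof}

\begin{lemma}\label{forward}
Let $X$ have paths in $C(\T;H)\cap L^2(\T;V)$ and satisfy
\[
dX=(AX+F+g)\,dt+G\,dW,\qquad X(0)=0,
\]
where $F$ and $g$ have paths in $L^2(\T;V')$. Suppose that
\[
\langle F,X\rangle\le\tfrac\theta4\|X\|_V^2+\varrho\|X\|^2,\qquad\|G\|_2\le K_\Xi\|X\|+\bar g,
\]
where $\varrho,\bar g\ge0$ have paths in $L^1(\T)$ and $L^2(\T)$ respectively. Then, for $r\ge2$ and every stopping time $\tau\le T$,
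\[
\E\sup_{t\le\tau}\Bigl(e^{-\int_0^t\varrho\,ds}\|X(t)\|\Bigr)^r\le c_r\,\E\Bigl(\int_0^\tau(\|g\|_{V'}^2+\bar g^2)\,dt\Bigr)^{r/2}.
\]
\end{lemma}
\begin{proof}
By It\^o's formula and Young's inequality, $Y=e^{-2\int_0^t\varrho\,ds}\|X\|^2$ satisfies
\[
dY\le c(Y+\|g\|_{V'}^2+\bar g^2)\,dt+dM,\qquad d\langle M\rangle\le cY(Y+\bar g^2)\,dt.
\]
Localize and stop at $\tau$. The Burkholder--Davis--Gundy and Young inequalities bound $\E\sup|M|^{r/2}$ by a small multiple of $\E\sup Y^{r/2}$ plus $c\,\E(\int(Y+\bar g^2)\,ds)^{r/2}$. Gronwall's lemma gives the result.
\end{proof}

For the rest of this section and in Sections 4 and 5, we assume (a) or (b) and fix $\Phi^\star\in\mathcal{U}$. Put
\[
u^\star=u_{\Phi^\star},\qquad\mathcal{E}(t)=\exp\Bigl(\int_0^t\varrho_{\Phi^\star}\,ds\Bigr).
\]
In case (a) let $p=2$ and $q=3$. In case (b) take $q$ from Lemma \ref{expo} and fix $1<p<\min(q,2)$. Let $\tau_n$ be the first time at which $\|u^\star\|+\mathcal{E}\ge n$, with $\tau_n=\infty$ if there is no such time in $\T$. Almost surely, $\tau_n=\infty$ for large $n$.

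For a bounded $V'$-valued process $g$, consider the linear equation
\begin{equation}\label{lin}
dP=\bigl(AP+B'(u^\star)P+g\bigr)dt+\Xi'(u^\star)P\,dW,\qquad P(0)=0.
\end{equation}
Its coefficients are bounded before $\tau_n$, so it has a unique solution on $\T$ by \cite{KR}. By (\ref{oneside}) and Lemma \ref{forward},
\begin{equation}\label{Pmom}
\E\sup_t\bigl(\|P(t)\|/\mathcal{E}(t)\bigr)^r<\infty\qquad\text{for all }r\ge1.
\end{equation}

\section{The Adjoint Equation}
The Hamiltonian of the problem is
\[
\mathcal{H}(u,\Phi,v,Z)=\mathcal{L}(u,\Phi)+\langle B(u)+\Gamma(\Phi),v\rangle+\langle\Xi(u),Z\rangle_2.
\]
With $\xi=\mathcal{K}'(u^\star(T))$ and $\ell=\mathcal{L}_u(u^\star,\Phi^\star)$, the adjoint equation reads
\begin{equation}\label{adj}
-dv=\bigl(A^*v+B'(u^\star)^*v+\Xi'(u^\star)^*Z+\ell\bigr)dt-Z\,dW,\qquad v(T)=\xi.
\end{equation}

\begin{definition}
For $r>1$, the space $\mathcal{S}^r$ consists of the pairs $(v,Z)$ such that $v$ is continuous in $H$ and
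\[
\|(v,Z)\|_{\mathcal{S}^r}^r:=\E\Bigl(\sup_t\|v(t)\|^2+\int_0^T(\|v\|_V^2+\|Z\|_2^2)\,dt\Bigr)^{r/2}<\infty.
\]
An adjoint process is a solution of (\ref{adj}) that belongs to $\mathcal{S}^r$ for some $r>1$.
\end{definition}

The next estimate adapts the $L^p$ method of \cite{BDHPS} to our weight.

\begin{lemma}\label{back}
Let $(v,Z)$ solve (\ref{adj}) with arbitrary $H$-valued data $\xi,\ell$, and assume that $(\mathcal{E}v,\mathcal{E}Z)\in\mathcal{S}^p$. Then
\[
\|(\mathcal{E}v,\mathcal{E}Z)\|_{\mathcal{S}^p}^p\le c\,\E\Bigl[\mathcal{E}(T)\Bigl(\|\xi\|+\int_0^T\|\ell\|\,dt\Bigr)\Bigr]^p.
\]
\end{lemma}
\begin{proof}
We may assume that the right side is finite. Fix $r\in(1,p)$. A tilde denotes multiplication by $e^{Lt}\mathcal{E}(t)$, where $2L=K_\Xi^2/(r-1)$. By It\^o's formula, (\ref{oneside}) and Young's inequality,
\begin{equation}\label{ito}
d\|\tilde v\|^2\ge\bigl(\tfrac\theta2\|\tilde v\|_V^2+(2-r)\|\tilde Z\|_2^2-2\|\tilde\ell\|\|\tilde v\|\bigr)dt+2(\tilde v,\tilde Z\,dW).
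\end{equation}
Apply It\^o's formula to $(\epsilon+\|\tilde v\|^2)^{r/2}$. The term $(2-r)\|\tilde Z\|_2^2$ compensates the second order correction, so the drift is at least $-r(\epsilon+\|\tilde v\|^2)^{(r-1)/2}\|\tilde\ell\|$. Put $S=\sup_t\|\tilde v\|$ and $Q=\|\tilde v(T)\|+\int_0^T\|\tilde\ell\|\,dt$. Localizing and letting $\epsilon\to0$, we obtain
\[
\|\tilde v(t)\|^r\le\E\bigl[Q^r+rS^{r-1}Q\mid\mathcal{F}_t\bigr].
\]
Doob's inequality in $L^{p/r}$ and Young's inequality give $\E S^p\le c\,\E Q^p$.

Now integrate (\ref{ito}) over $\T$ and take the moment of order $p/2$. The stochastic integral contributes at most $c\,\E[S^{p/2}(\int_0^T\|\tilde Z\|_2^2dt)^{p/4}]$. Young's inequality then bounds the two integral terms of the norm by $c\,\E Q^p$.
\end{proof}

\begin{theorem}\label{adjoint}
In cases (a) and (b) there is an adjoint process $(v,Z)\in\mathcal{S}^p$ such that, for every bounded $g$, the solution of (\ref{lin}) satisfies
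\begin{equation}\label{dual}
\E\Bigl[(\xi,P(T))+\int_0^T(\ell,P)\,dt\Bigr]=\E\int_0^T\langle g,v\rangle\,dt.
\end{equation}
In case (a) it is the only adjoint process.
\end{theorem}
\begin{proof}
In (\ref{adj}), multiply $B'(u^\star)$ and $\ell$ by $1_{\{t<\tau_n\}}$, and multiply $\xi$ by $1_{\{\tau_n=\infty\}}$. We obtain a linear backward equation with a coercive leading operator, bounded lower order coefficients and bounded data. Such an equation has a unique solution $(v_n,Z_n)\in\mathcal{S}^2$. This is the classical linear result (see \cite{Be}): the Galerkin approximations obey the energy estimate, and weak limits preserve a linear equation.

The data vanish from time $\tau_n$ on. By the energy estimate, so does $(v_n,Z_n)$. Hence this pair solves (\ref{adj}) with the original operators and the truncated data, and $(\mathcal{E}v_n,\mathcal{E}Z_n)\in\mathcal{S}^2$. For $m>n$, Lemma \ref{back} gives
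\[
\|(\mathcal{E}(v_m-v_n),\mathcal{E}(Z_m-Z_n))\|_{\mathcal{S}^p}^p\le c\,\E\bigl[\mathcal{E}(T)^p(1+\sup_t\|u^\star\|)^p1_{\{\tau_n\le T\}}\bigr].
\]
The right side tends to zero by Lemma \ref{expo}, since $p<q$. The limit $(v,Z)$ solves (\ref{adj}), and $(\mathcal{E}v,\mathcal{E}Z)\in\mathcal{S}^p$. As $\mathcal{E}\ge1$, also $(v,Z)\in\mathcal{S}^p$.

By It\^o's formula, $(v,P)-\int_0^t(\langle g,v\rangle-(\ell,P))\,ds$ is a local martingale. Its supremum is integrable by (\ref{Pmom}), Lemma \ref{expo} and the bound $|(v,P)|\le\|\mathcal{E}v\|\,\|P\|/\mathcal{E}$. This proves (\ref{dual}).

In case (a), $\sup_t\|P\|$ has moments of all orders, so (\ref{dual}) holds for every adjoint process. Since $g$ is arbitrary, it determines $v$, and the equation then determines $Z$.
\end{proof}

\section{A Maximum Principle in the Two Cases}
Let $\Psi$ be a bounded process with $\Phi^\star+\Psi\in\mathcal{U}$. For $0<\epsilon\le1$ put
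\[
\Phi_\epsilon=\Phi^\star+\epsilon\Psi,\qquad u_\epsilon=u_{\Phi_\epsilon},\qquad\Delta_\epsilon=(u_\epsilon-u^\star)/\epsilon.
\]
Let $P$ solve (\ref{lin}) with $g=\Gamma'(\Phi^\star)\Psi$.

\begin{lemma}\label{diff}
The variables $d_\epsilon=\sup_t\|\Delta_\epsilon(t)\|$ are bounded in $L^p(\Omega)$, and $\sup_t\|\Delta_\epsilon-P\|\to0$ in probability as $\epsilon\to0$.
\end{lemma}
\begin{proof}
The processes $\Gamma_\epsilon=(\Gamma(\Phi_\epsilon)-\Gamma(\Phi^\star))/\epsilon$ are uniformly bounded. By (\ref{oneside}), Lemma \ref{forward} applies to $\Delta_\epsilon$ with $g=\Gamma_\epsilon$, $\bar g=0$ and $\varrho=\frac12(\varrho_{\Phi^\star}+\varrho_{\Phi_\epsilon})$. H\"older's inequality and Lemma \ref{expo} give the first assertion.

Next apply Lemma \ref{forward} to $X=\Delta_\epsilon-P$, with $F=B'(u^\star)X$, $\varrho=\varrho_{\Phi^\star}$ and
\begin{align*}
g_\epsilon&=\int_0^1\bigl(B'(u^\star+s\epsilon\Delta_\epsilon)-B'(u^\star)\bigr)\Delta_\epsilon\,ds+\Gamma_\epsilon-\Gamma'(\Phi^\star)\Psi,\\
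\bar g_\epsilon&=\bigl\|\epsilon^{-1}\bigl(\Xi(u^\star+\epsilon P)-\Xi(u^\star)\bigr)-\Xi'(u^\star)P\bigr\|_2.
\end{align*}
Each path of $u^\star$ has compact range in $H$, $B'$ is continuous, and $(d_\epsilon)$ is tight. So the integral in $g_\epsilon$ tends to zero in probability, uniformly in $t$. The other terms tend to zero in $L^2(\T)$ almost surely, by dominated convergence. Thus
\[
I_\epsilon=\int_0^T(\|g_\epsilon\|_{V'}^2+\bar g_\epsilon^2)\,dt\to0\quad\text{in probability}.
\]
Let $\tau$ be the first time at which the running integral reaches $1$, or $T$ if it never does. Then $\PP(\tau<T)\to0$ and $\E\sup_{t\le\tau}(\|X\|/\mathcal{E})^2\le c\,\E\min(I_\epsilon,1)\to0$. The second assertion follows.
\end{proof}

\begin{theorem}\label{main}
Assume {\bf C1}--{\bf C4} and one of the following:
\begin{enumerate}
\item[(a)] {\bf S}($\kappa$) and {\bf N}($\beta$) with $\kappa+2\beta<1$;
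\item[(b)] {\bf M}($\theta_1$) and {\bf N}(0) with $T<T_*$.
\end{enumerate}
If $\Phi^\star$ is optimal, there is an adjoint process $(v,Z)$ such that, for almost every $(t,\omega)$,
\begin{equation}\label{MP}
\bigl(\nabla_\Phi\mathcal{H}(u^\star(t),\Phi^\star(t),v(t),Z(t)),\Phi^\star(t)-\Phi\bigr)_{\mathcal{O}}\le0\quad\text{for all }\Phi\in\mathcal{O}_1.
\end{equation}
In case (a) the adjoint process is unique and belongs to $\mathcal{S}^2$.
\end{theorem}
\begin{proof}
By {\bf C4}, the difference quotients of $\mathcal{L}$ and $\mathcal{K}$ that occur in $(\mathcal{J}(\Phi_\epsilon)-\mathcal{J}(\Phi^\star))/\epsilon$ are bounded by
\[
c\bigl(1+\sup_t\|u^\star\|+\sup_t\|u_\epsilon\|\bigr)(1+d_\epsilon)+c\|\Phi^\star(t)\|_{\mathcal{O}},
\]
where the last term is absent for $\mathcal{K}$. By Lemmas \ref{expo} and \ref{diff} they are uniformly integrable and converge in measure. Optimality and (\ref{dual}) give
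\[
0\le\E\Bigl[(\xi,P(T))+\int_0^T\bigl((\ell,P)+(\mathcal{L}_\Phi,\Psi)_{\mathcal{O}}\bigr)dt\Bigr]=\E\int_0^T(\nabla_\Phi\mathcal{H},\Psi)_{\mathcal{O}}\,dt.
\]
Fix $\Phi\in\mathcal{O}_1$ and take $\Psi=(\Phi-\Phi^\star)1_\Sigma$, where $\Sigma$ is the set on which $\|\Phi^\star\|_{\mathcal{O}}\le n$ and the inequality in (\ref{MP}) fails for this $\Phi$. The last display shows that $\Sigma$ is null. Now let $n\to\infty$ and let $\Phi$ run through a countable dense subset of $\mathcal{O}_1$. The final assertion is part of Theorem \ref{adjoint}.
\end{proof}

\section{Sharpness of the Two Thresholds}
In the next theorem $K$ is the coercivity constant in {\bf C3}. The constants in A2 and A4 of \cite{CT}, which are denoted there by the same letter, may be larger.

\begin{theorem}\label{example}
Let $\theta,K,\gamma,c_{HV},T>0$ and $0\le\beta\le\frac12$. If $\beta=0$, let $\theta_1>0$ also be given, and assume $T>T_*$. Then there is a control problem with $U=\mathcal{O}=\R$, $\mathcal{O}_1=[1,2]$, a compact embedding $V\subset H$, smooth coefficients, and nonnegative quadratic forms $\mathcal{L},\mathcal{K}$, with the following properties.
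\begin{enumerate}
\item[(i)] It satisfies {\bf C1}--{\bf C4}, {\bf S}($1-2\beta$) and {\bf N}($\beta$) with the given constants. If $\beta=0$, the noise is additive and {\bf M}($\theta_1$) holds.
\item[(ii)] It satisfies A1--A7, A9--A12 and H2 of \cite{CT}, with $\rho(v)=c\|v\|_V^2$ and $\rho_1(v)=\|v\|$.
\item[(iii)] It has exactly one optimal control and exactly one adjoint process. For some $t_0>0$, inequality (\ref{MP}) fails almost surely at every $t<t_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a path along which amplification outweighs improbability.} Put $\nu=\theta/(2c_{HV})$. We choose $K'\in(0,K)$ and $0<\vartheta_0<\vartheta$ such that
\[
t_0:=T-\mathcal{T}(m,\vartheta_0)>0,\qquad\text{where }m=(1-\beta)(\nu-K'/2).
\]
If $\beta>0$, it suffices to take $\vartheta_0$ large. If $\beta=0$, the assumption $T>T_*$ and the continuity of $\mathcal{T}$ allow us to do this with $\vartheta<\theta_1$.

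Let $\chi$ solve
\[
\ddot\chi=(m^2-\gamma\vartheta_0)\chi,\qquad\chi(T)=1,\quad\dot\chi(T)=-m.
\]
As long as $\chi$ stays positive, $t\mapsto m+(\dot\chi/\chi)(T-t)$ solves (\ref{ric}) with parameters $(m,\vartheta_0)$. Hence $\chi>0$ on $(t_0,T]$ and $\chi(t_0)=0$. The function $\chi\dot\chi+m\chi^2$ vanishes at $t_0$ and at $T$, so integration by parts gives
\[
I:=\frac1{2\gamma}\int_{t_0}^T(\dot\chi+m\chi)^2dt=\frac{\vartheta_0}2\int_{t_0}^T\chi^2dt.
\]

Let $G(x)=\vartheta\int_0^{|x|}r\varpi(r)\,dr$, where $\varpi\in C_c^\infty(0,\infty)$ and $0\le\varpi\le1$. Then $G$ is smooth, even, nondecreasing on $[0,\infty)$, zero near the origin and constant near infinity. Also $G(x)\le\vartheta x^2/2$. Since $\vartheta>\vartheta_0$, we can choose first $\varpi$, then $\delta>0$, and then numbers $I_1,S_1$, so that
\begin{equation}\label{gap}
I+2\delta T<I_1<S_1<S:=\int_{t_0}^TG\bigl((\chi-\delta)_+\bigr)\,dt.
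\end{equation}
Take $\lambda_0\ge1$ with $\delta\lambda_0^2\ge\nu$. For $k\ge1$ define positive numbers by
\[
\lambda_k^2=\lambda_0^2(S_1/I_1)^k,\qquad R_k=\lambda_k^{1/(1-\beta)},\qquad r_k=\eta R_k/\lambda_k,
\]
where $\eta\in(0,1]$ will be fixed in Step 3. Note that $1\le\lambda_k\le R_k$ and $\eta\le r_k\le R_k$.

\emph{Step 2: the problem.} Let $H=\R\times\R\times\ell^2$, with elements $u=(a,z,y)$. Define $V$ and $A$ by
\[
\|u\|_V^2=\frac2\theta\Bigl(\nu a^2+\nu z^2+\delta\sum_k\lambda_k^2y_k^2\Bigr),\qquad Au=-\bigl(\nu a,\nu z,(\delta\lambda_k^2y_k)_k\bigr).
\]
The embedding is compact with constant $c_{HV}$, and {\bf C1} holds. Put
\[
\sigma(a)=\sqrt\gamma\,(1+a^2)^{\beta/2},\quad\Lambda(a)=\int_0^a(1+r^2)^{-\beta/2}dr,\quad g_k(a)=G\bigl(\Lambda(a)/\lambda_k\bigr).
\]
Choose $\psi\in C_c^\infty(\R)$ with $\psi(x)=x$ on $[-1,1]$, $\psi\ge0$ on $[0,\infty)$ and $|\psi'|\le1$. For $M\ge1$, to be fixed in Step 3, choose a smooth odd function $b$ with $0\le b'\le K'/2$, with $b=0$ on $[-M,M]$, and with $b'=K'/2$ outside $[-M-1,M+1]$. Set
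\[
B_k(a,y_k)=\lambda_k^2g_k(a)\,r_k\psi(y_k/r_k),\qquad B(u)=\bigl(b(a),0,(B_k(a,y_k))_k\bigr).
\]
With $\phi=\Phi-1\in[0,1]$ and $u_0=(0,-1,0)$, the state equation is
\begin{equation}\label{sys}
\begin{aligned}
da&=(-\nu a+b(a))\,dt+\sigma(a)\,dW,\\
\dot z&=-\nu z+\nu(\phi-1),\\
\dot y_k&=-\delta\lambda_k^2y_k+B_k(a,y_k)+2^{-k}\phi.
\end{aligned}
\end{equation}
This defines $\Xi$, and it defines $\Gamma$ as an affine map on $[1,2]$. We extend $\Gamma$ to a smooth compactly supported map $\R\to H$. The costs are
\[
\mathcal{L}=\tfrac12z^2+\tfrac\alpha2\Phi^2,\qquad\mathcal{K}=N\|y\|^2,\qquad\alpha=1-e^{-\nu(T-t_0)},
\]
where $N$ will be fixed in Step 4. They satisfy {\bf C4} and H2.

\emph{Step 3: the hypotheses.} Until $\eta$ and $M$ are fixed, the constants $c$ do not depend on them. Since $|\Lambda(a)|\le|a|^{1-\beta}/(1-\beta)$, there is $c_2$ such that $g_k$ vanishes near $a$ unless $R_k\le c_2|a|$. Call such an index \emph{active at $a$}. The sequence $R_k$ is geometric, so
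\begin{equation}\label{active}
\sum_{k\text{ active}}R_k^2\le ca^2.
\end{equation}
In particular, only finitely many $B_k$ are nonzero on a bounded set, and $B$ is smooth.

From $\Lambda'(a)\le|a|^{-\beta}$ and $|\Lambda''(a)|\le|a|^{-1-\beta}$ we get $|g_k^{(j)}|\le cR_k^{-j}$ for $j=0,1,2$. Also $\lambda_k^2g_k(a)\le\vartheta a^2/2$, because $|\Lambda(a)|\le|a|$. For active $k$ it follows that
\begin{equation}\label{bounds}
\begin{gathered}
|B_k|\le c\lambda_kR_k,\qquad|y_kB_k|\le c\eta^2R_k^2,\\
|\partial_aB_k|\le c\eta\lambda_k,\qquad|\partial_yB_k|\le\min(c\lambda_k^2,\vartheta a^2/2),\\
|\partial_a^2B_k|\le c\lambda_k/R_k,\qquad|\partial_a\partial_yB_k|+|\partial_y^2B_k|\le c\eta^{-1}\lambda_kR_k^{1-2\beta}.
\end{gathered}
\end{equation}

The first line and (\ref{active}) give $2\langle B(u),u\rangle\le(K'+c\eta^2)a^2$. The map $\Gamma$ is bounded in $H$, and $\sigma(a)^2\le\gamma(1+|a|)$. So for small $\eta$, condition {\bf C3} holds for all $\Phi\in\R$, with the given $K$ and some $f$.

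The sum of $\lambda_k^2$ over the active indices is either zero or at least one. Its square root is therefore at most $ca^2$. Using the second line of (\ref{bounds}) and $2b'(a)\le Ka^2/M^2$, we obtain
\begin{equation}\label{A9}
2\langle B'(u)w,w\rangle+2\|\Xi'(u)w\|_2^2\le\bigl(\vartheta+c\eta+KM^{-2}+2\gamma\beta^2\bigr)a^2\|w\|^2.
\end{equation}
This is A9. We now fix $\eta$ small and $M$ large, so that {\bf C3} holds and, if $\beta=0$, the constant in (\ref{A9}) is at most $\theta_1$.

The squared norm of $V'$ is equivalent to $a^2+z^2+\sum_k\lambda_k^{-2}y_k^2$. Hence (\ref{active}), (\ref{bounds}) and $\sum_kR_k^{-2}<\infty$ give
\begin{gather*}
\|B(u)\|_{V'}\le c|a|,\qquad\|B'(u)w\|_{V'}\le c|a|\,\|w\|,\\
\|B''(u)(w,\bar w)\|_{V'}\le c(1+|a|)^{1-2\beta}\|w\|\|\bar w\|.
\end{gather*}
These bounds give {\bf S}($1-2\beta$) and the growth conditions A4, A7 and A10. The derivatives $\Gamma'$ and $\sigma'$ are bounded, and $\sigma'(0)=0$. So the only condition in (i) and (ii) still to be checked is local monotonicity. Since $b$ and $\sigma$ are Lipschitz, it reduces to
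\begin{equation}\label{A2}
\sum_k\bigl(B_k(a,y_k)-B_k(\bar a,\bar y_k)\bigr)(y_k-\bar y_k)\le c(1+\|\bar u\|_V^2)\|u-\bar u\|^2.
\end{equation}
If $|a|\le2|\bar a|+1$, this follows by integrating (\ref{A9}) along the segment from $\bar u$ to $u$. Otherwise $|\bar a|\le|a|$ and $1\le|a|\le2|a-\bar a|$. Adding and subtracting $B_k(\bar a,y_k)$, we bound the left side by
\begin{multline*}
\tfrac\vartheta2\bar a^2\|y-\bar y\|^2+c\sum_{k\text{ active at }a}\bigl(R_k^2+\lambda_kR_k|\bar y_k|\bigr)\\
\le\tfrac\vartheta2\bar a^2\|y-\bar y\|^2+ca^2+c|a|\,\|\bar u\|_V.
\end{multline*}
This proves (\ref{A2}), and with it (i) and (ii).

\emph{Step 4: any early deviation has a terminal cost at least proportional to it.} For $\Phi\in\mathcal{U}$ let $\varepsilon=\int_0^{t_0}\phi\,dt$. This is an $\mathcal{F}_{t_0}$-measurable variable with values in $[0,T]$. We claim that there is a constant $N$, independent of $\Phi$, such that
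\begin{equation}\label{claim}
N\,\E\bigl[\|y(T)\|^2\mid\mathcal{F}_{t_0}\bigr]\ge\varepsilon.
\end{equation}

By comparison with the zero function, $y_k\ge0$. Hence $\hat y_k(t)=e^{\delta\lambda_k^2t}y_k(t)$ is nondecreasing, and $\hat y_k(t_0)\ge2^{-k}\varepsilon$. If $y_k$ reaches $r_k$ at some time, then $\hat y_k(T)\ge r_k\ge\eta$. If it does not, then $\frac{d}{dt}\hat y_k\ge\lambda_k^2g_k(a)\hat y_k$ on all of $\T$. In both cases
\begin{equation}\label{amp}
y_k(T)\ge e^{-\delta T\lambda_k^2}\min\Bigl\{\eta,\ 2^{-k}\varepsilon\exp\Bigl(\lambda_k^2\int_{t_0}^Tg_k(a(t))\,dt\Bigr)\Bigr\}.
\end{equation}

The process $x=\Lambda(a)$ does not depend on the control. The functions $b(a)-K'a/2$, $\Lambda'$ and $\Lambda''\sigma^2$ are bounded. So is $a\Lambda'(a)-(1-\beta)\Lambda(a)$, whose derivative is $\beta(1+a^2)^{-1-\beta/2}$. It\^o's formula therefore gives $dx=(-mx+O(1))\,dt+\sqrt\gamma\,dW$. For $t\in[t_0,T]$ this yields
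\[
\bigl|x(t)-e^{-m(t-t_0)}x(t_0)-\zeta(t)\bigr|\le c,\qquad\zeta(t)=\sqrt\gamma\int_{t_0}^te^{-m(t-s)}dW(s),
\]
with a deterministic $c$. Let $\varsigma=1$ if $x(t_0)\ge0$, and $\varsigma=-1$ otherwise. Then $|x(t)|\ge\varsigma\zeta(t)-c$, whatever the size of $x(t_0)$.

Consider the events
\[
E_k=\Bigl\{\sup_{t_0\le t\le T}|\varsigma\zeta(t)-\lambda_k\chi(t)|\le1\Bigr\}.
\]
The process $\zeta$ is symmetric and independent of $\mathcal{F}_{t_0}$. Shifting $\zeta$ by $\lambda_k\chi$ amounts to adding the drift $\lambda_k\gamma^{-1/2}(\dot\chi+m\chi)$ to $W$. Half the squared $L^2$ norm of this drift is $I\lambda_k^2$. The Cameron--Martin formula and the symmetry of the unit ball give
\[
\PP(E_k\mid\mathcal{F}_{t_0})\ge p_0e^{-I\lambda_k^2},\qquad p_0=\PP\Bigl(\sup_{t_0\le t\le T}|\zeta(t)|\le1\Bigr)>0.
\]
For large $k$, on $E_k$ we have $|x|/\lambda_k\ge(\chi-\delta)_+$ throughout $[t_0,T]$, and hence $\int_{t_0}^Tg_k(a)\,dt\ge S$. We insert this in (\ref{amp}). The strict inequalities in (\ref{gap}) absorb the factors $p_0$, $\eta$ and $2^{-k}$. So there is a deterministic $k_0$, independent of $\Phi$, such that almost surely
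\[
\E\bigl[\|y(T)\|^2\mid\mathcal{F}_{t_0}\bigr]\ge e^{-I_1\lambda_k^2}\min\bigl\{1,\varepsilon e^{S_1\lambda_k^2}\bigr\}^2\qquad\text{for all }k\ge k_0.
\]
On $\{\varepsilon>0\}$ take the least $k\ge k_0$ with $\varepsilon e^{S_1\lambda_k^2}\ge1$. If $k>k_0$, the right side equals $e^{-I_1\lambda_k^2}=e^{-S_1\lambda_{k-1}^2}$, which exceeds $\varepsilon$. If $k=k_0$, it is at least $e^{-I_1\lambda_{k_0}^2}\varepsilon/T$. This proves (\ref{claim}) with $N=\max\{1,Te^{I_1\lambda_{k_0}^2}\}$.

\emph{Step 5: the optimal control and its adjoint process.} The control $\Phi^\star\equiv1$ produces $z\equiv-1$ and $y\equiv0$. For any control, (\ref{sys}) gives
\[
\int_0^T(z+1)\,dt=\int_0^T\bigl(1-e^{-\nu(T-t)}\bigr)\phi(t)\,dt.
\]
Let $j(t)=e^{-\nu(T-t)}-e^{-\nu(T-t_0)}$. Then $-1<j<0$ on $[0,t_0)$ and $j\ge0$ on $[t_0,T]$, so $\int_0^Tj\phi\,dt\ge-\varepsilon$. Expanding the squares and using (\ref{claim}), we find
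\begin{align*}
\mathcal{J}(\Phi)-\mathcal{J}(\Phi^\star)&=\E\Bigl[N\|y(T)\|^2+\int_0^T\bigl(j\phi+\tfrac12(z+1)^2+\tfrac\alpha2\phi^2\bigr)dt\Bigr]\\
&\ge\frac\alpha2\,\E\int_0^T\phi^2\,dt.
\end{align*}
Thus $\Phi^\star$ is the unique optimal control.

Along the optimal trajectory $B'(u^\star)$ is diagonal, because $\psi(0)=0$. The adjoint equation splits into the scalar equations
\begin{align*}
-dv_a&=\bigl((b'(a)-\nu)v_a+\sigma'(a)Z_a\bigr)dt-Z_a\,dW,\\
-dv_z&=(-\nu v_z-1)\,dt-Z_z\,dW,\\
-dv_k&=\lambda_k^2(g_k(a)-\delta)v_k\,dt-Z_k\,dW,
\end{align*}
all with terminal value zero. Each of them has bounded coefficients. A backward equation with a Lipschitz generator has at most one solution in $\mathcal{S}^r$ for each $r>1$ \cite{BDHPS}. Hence the only adjoint process is
\[
v(t)=\bigl(0,\,-\nu^{-1}(1-e^{-\nu(T-t)}),\,0\bigr),\qquad Z=0.
\]
For this process $\nabla_\Phi\mathcal{H}=\alpha+\nu v_z=j(t)$. With $\Phi=2$, the left side of (\ref{MP}) equals $-j(t)$, which is positive for all $t<t_0$. This proves (iii).
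\end{proof}

Together, Theorems \ref{main} and \ref{example} have three consequences for problems satisfying {\bf C1}--{\bf C4}.
\begin{enumerate}
\item The conditions {\bf S}($\kappa$) and {\bf N}($\beta$), with arbitrary constants and horizon, imply the maximum principle if and only if $\kappa+2\beta<1$. For the necessity, apply Theorem \ref{example} with exponent $\min(\beta,\frac12)$. In particular, for additive noise A8 can be relaxed by any power of $\|u\|$ below one, but not by the first power.
\item For given $\theta,K,\gamma,c_{HV},\theta_1$, the conditions {\bf M}($\theta_1$) and {\bf N}(0) imply the principle on every horizon if and only if $T_*=\infty$, that is,
\[
\theta-Kc_{HV}\ge2c_{HV}\sqrt{\gamma\theta_1}.
\]
\item For $\beta=\frac12$ the example also satisfies A8. So A1--A12 and H2 of \cite{CT} do not imply the principle without a further restriction on the noise.
\end{enumerate}

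\end{document}
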